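# A Sharp Threshold for Finding Or's of And's by Simulated Annealing, with Application to Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations the Bayesian Or's of And's (BOA) search needs to recover a planted pattern set. There are $M$ random candidate patterns, of which $m=M^\theta$ are true, and the labels are noisy. The search knows neither $m$ nor the noise rates, and its hyperparameters are arbitrary constants. When at most 65% of the labels are positive, we give an explicit constant $c^*$ such that, with $c\,m\log M$ observations and $c>c^*$, the search moves from the empty set to exactly the planted set in $O(m)$ iterations. For $c<c^*$, either no estimator succeeds, or every route to the planted set crosses an energy barrier of order $m\log M$. We apply the result to group testing with an i.i.d. design. There the search meets the information-theoretic threshold under two-sided noise once $\theta$ is large enough. It also improves on the best efficient noiseless guarantees we know of for every $\theta<1/2$.

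## 1 Introduction

Our goal is to find out when the search for an *or* of *and*'s returns the right patterns. A *pattern* is a conjunction of attribute-value pairs. A *pattern set* predicts a positive label when at least one of its patterns applies. Such a model is offered as an explanation of the data, so the identity of its patterns matters.

Wang, Rudin, Doshi-Velez, Liu, Klampfl and MacNeille [1] score pattern sets by a posterior in which the inclusion probability and both noise rates are integrated out. They optimize this score with an unusual annealer. It draws a misclassified observation, then tries to add a pattern if the observation is positive and to delete one if it is negative. In their simulations on random incidence matrices, recovery stops improving once there are a few hundred observations. Their theorems concern the MAP solution and generalization, and do not cover the search. We ask whether the search has a critical sample size.

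The difficulty is that the search estimates the noise from the patterns it has already chosen, and its first choices are the most extreme in the pool. They may cover no negative observation at all. The model then treats covered observations as almost noiseless, so it can reject typical true patterns. It also has no false positive with which to trigger a deletion.

We show that the search escapes this situation, and that its threshold is the larger of two constants. One marks the point where a true pattern's information gain pays for its prior penalty. The other marks the point where the planted set stops having neighbors with an identical confusion matrix.

## 2 Related Work

The BOA model and its journal version [1, 2] come with bounds on the size and support of MAP solutions. Hajek's convergence theorem for logarithmic cooling [3] concerns a fixed instance as time grows. In linear regression, forward-backward selection [4] and Metropolis chains on Bayesian scores [5] have recovery guarantees, but without sharp constants.

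Learning a disjunction of random patterns is also known as group testing with a Bernoulli design [6]. Malioutov and Varshney [7] used the connection between rules and group tests. Chen and Scarlett [8] found the information-theoretic threshold for this design under symmetric noise, using an exponential-time decoder. Among efficient decoders, definite defectives (DD) is optimal without noise for $\theta\ge1/2$ [6, 9]. Its noisy variants are optimal in some regimes of one-sided noise [10], but their bounds fall short under symmetric noise [8].

Scarlett and Cevher [11] showed that decoding items separately, with known parameters, gives *approximate* recovery at the constant we call $c_{\rm grow}$. They left universal versions for growing $m$ open. In the sparse noiseless case there is low-degree evidence that efficient algorithms cannot beat this constant [12].

Coja-Oghlan et al. [13] obtain efficient exact recovery under general noise by following approximate recovery with a clean-up stage. They construct a spatially coupled design, which a rule learner cannot do, and they assume known parameters. The local stability condition behind our second constant is the one studied in [8, 13], and the last phase of our analysis plays the role of a clean-up stage.

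The closest work on local search is that of Iliopoulos and Zadik [14] and Lovig and Zadik [15]. For small $\theta$, the latter show that low-temperature swap chains on sets of fixed size have bottlenecks even at sample sizes where separate decoding succeeds. We show that the BOA search has no such gap.

## 3 Planted Or's of And's

### 3.1 Data

We combine the simulation design of [1] with its noise model. Fix $\theta\in(0,1)$, $\nu,c>0$, and $\rho_+,\rho_-\in(0,1)$ with $\rho_++\rho_->1$. Let $M\to\infty$ and set
$$L=\log M,\qquad m=\lfloor M^\theta\rfloor,\qquad q=\nu/m,\qquad N=\lfloor cmL\rfloor .$$
Each of $M$ patterns covers each of $N$ observations independently with probability $q$. The planted set $A^*$ is a uniformly random set of $m$ patterns. We call its members *true* and all other patterns *false*.

Labels $y\in\{0,1\}$ are drawn independently. Their law is $P=(P_0,P_1)=(1-\rho_+,\rho_+)$ on observations covered by $A^*$, and $Q=(\rho_-,1-\rho_-)$ elsewhere. The limiting label distribution is
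$$\pi=P+e^{-\nu}(Q-P).$$
We write w.h.p. for "with probability tending to one."

### 3.2 Prior and Likelihood

We use the BOA-BetaBinomial model with one pool and any fixed positive hyperparameters. With $\mathsf B$ the beta function, the prior is proportional to $\mathsf B(|A|+\alpha,M-|A|+\beta)$, and the likelihood is
$$\mathcal L(A)=\frac{\mathsf B(\mathrm{TP}+\alpha_+,\mathrm{FP}+\beta_+)}{\mathsf B(\alpha_+,\beta_+)}\cdot\frac{\mathsf B(\mathrm{TN}+\alpha_-,\mathrm{FN}+\beta_-)}{\mathsf B(\alpha_-,\beta_-)}.$$
The *score* $\Phi(A)$ is the log posterior of $A$ minus that of the empty set.

## 4 Approximate MAP Inference

We study the pattern level search of [1, Algorithm 1] on all $M$ candidates. That algorithm starts from an unspecified random set, and we start it from $\emptyset$. Fix $p\in[0,1)$ and $\tau_0>0$. Iteration $t=1,2,\dots$ proceeds as follows.

1. Draw a misclassified observation uniformly. If it is positive, the available moves are the additions of one pattern. Otherwise they are the deletions of one pattern.
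2. With probability $p$, propose a uniformly random available move. Otherwise propose an available move of highest score.
3. If the proposal lowers $\Phi$ by $\lambda>0$, accept it with probability $(1+t)^{-\lambda/\tau_0}$. Otherwise accept it.

The output is the best set visited. Each iteration takes polynomial time.

## 5 Guarantees on the Search

Let $D$ be the Kullback–Leibler divergence, and let $\chi(z)=\sum_yP_y^{1-z}Q_y^z$. Define
$$c_{\rm grow}=\frac{1-\theta}{\nu D(P\|\pi)},\qquad c_{\rm twin}=\inf_{0<z<1}\frac{\theta+z(1-\theta)}{\nu e^{-\nu}(1-\chi(z))},\qquad c^*=\max\{c_{\rm grow},c_{\rm twin}\}.$$
All proofs are in Appendix A.

**Theorem 1.** *Suppose $\pi_1\le0.65$ and $c>c^*$. Then w.h.p. the search reaches $A^*$ within $O(m)$ iterations, never leaves it, and returns it.*

The constant $c^*$ does not depend on the hyperparameters, on $p$, or on $\tau_0$. The condition on $\pi_1$ is used in a single inequality, Lemma 3(ii). Under symmetric noise it holds for every $\nu\le1$.

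The next two theorems show that both constants are needed. Neither requires the condition on $\pi_1$.

**Theorem 2.** *If $c<c_{\rm twin}$, then w.h.p. there are $M^{\Omega(1)}$ sets, each one swap away from $A^*$, with the same confusion matrix as $A^*$. Every estimator recovers $A^*$ with probability $o(1)$, even if it knows all parameters.*

For symmetric noise, the impossibility statement is due to [8]. Together, Theorems 1 and 2 show that the search is information-theoretically optimal whenever $c_{\rm twin}\ge c_{\rm grow}$. For each noise level and each $\nu$, this inequality holds for all $\theta$ above some $\theta_0<1$.

**Theorem 3.** *Suppose $c<c_{\rm grow}$, and fix $\tau\in(0,1)$. There is $\kappa>0$ such that the following hold w.h.p.*

1. *Every sequence of single additions and deletions from $\emptyset$ to $A^*$ visits a set with $\Phi\le-\kappa mL$.*
2. *The search does not reach $A^*$ within any given budget of $o(mL)$ iterations.*
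3. *Any given Markov chain that uses these moves, starts at $\emptyset$, and has stationary law proportional to $e^{\Phi/\tau}$ needs at least $e^{\kappa mL/2}$ steps to reach $A^*$.*

Thus, for $\pi_1\le 0.65$ and any budget that is both $\omega(m)$ and $o(m\log M)$, the success probability of the search jumps from zero to one at $c^*$.

## 6 Application to Group Testing

Read patterns as items and observations as tests.

**Noisy tests.** Take 10% symmetric noise and $\nu=\log2$. Then $c_{\rm grow}\approx3.92(1-\theta)$, and $c_{\rm twin}\ge c_{\rm grow}$ exactly when
$$\frac{\theta}{1-\theta}\ge\max_{0\le z\le1}\left\{\frac{1-\chi(z)}{2D(P\|\pi)}-z\right\}\approx0.167.$$
So for every $\theta\ge0.15$, the search matches the exponential-time decoder of [8] without being told $m$ or the noise level. We know of no earlier efficient decoder that meets this threshold on the Bernoulli design under symmetric noise.

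**Noiseless tests.** The search needs false positives in order to delete, so we first flip each label with a small constant probability. As this probability tends to zero, $\chi(z)\to0$ for each $z\in(0,1)$, and $D(P\|\pi)\to-\log(1-e^{-\nu})$. Theorem 1 therefore gives the following.

**Corollary 1.** *For noiseless tests and $\nu\le1$, exact recovery is possible in polynomial time whenever*
$$c>\max\left\{\frac{1-\theta}{-\nu\log(1-e^{-\nu})},\ \frac{\theta e^\nu}{\nu}\right\}.$$

The table compares this with the DD guarantee, $c>e\max\{\theta,1-\theta\}$.

| Range of $\theta$ | DD | Corollary 1 |
|---|---|---|
| $\theta\le0.419$ | $2.72(1-\theta)$ | $2.09(1-\theta)$, using $\nu=\log2$ |
| $0.419<\theta<0.446$ | $2.72(1-\theta)$ | $2.19(1-\theta)$, using $\nu=1$ |
| $0.446\le\theta<1/2$ | $2.72(1-\theta)$ | $e\theta$, optimal for Bernoulli designs [6] |

The corollary also improves on the exact recovery bound of [11], which requires at least $c>1/\log^22$. For $\theta\le0.419$ it needs only $1.443\log_2\binom Mm$ tests. The bottlenecks of [15], which concern a different objective on sets of fixed size, persist up to $1.4749\log_2\binom Mm$ tests for small $\theta$.

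## 7 Conclusion

The BOA search has a sharp recovery threshold on planted data, and it attains this threshold without tuning. Our results are asymptotic, assume independent pattern incidences, and use the empty starting set. We have not determined the threshold when $\pi_1>0.65$. Below $c_{\rm grow}$, the exponential lower bound applies to chains with a tempered posterior as their stationary law. For the BOA annealer itself, we rule out only $o(m\log M)$ iterations.

## Appendix A: Proofs

### A.1 Notation

Vectors are indexed by $y\in\{0,1\}$. Products, quotients, logarithms and exponentials act coordinatewise, and $|v|=v_0+v_1$. The letter $C$ denotes constants independent of $M$.

Let $V(A)$ and $U(A)$ count, by label, the observations that $A$ covers and leaves uncovered. Put
$$v(a|A)=V(A\cup\{a\})-V(A),\qquad v(a)=v(a|\emptyset),\qquad g(a|A)=\Phi(A\cup\{a\})-\Phi(A).$$
We write $T=A\cap A^*$ and $F=A\setminus A^*$. Set $\mu=c\nu$ and
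$$\gamma=\mu D(P\|\pi)-(1-\theta).$$
Then $\gamma$ has the sign of $c-c_{\rm grow}$.

For nonnegative vectors let $D(v\|u)=\sum_y(v_y\log(v_y/u_y)-v_y+u_y)$. For a positive probability vector $u$, let
$$\psi_u(v)=\sum_yv_y\log\frac{v_y}{|v|u_y}=\sup_r\langle\log(r/u),v\rangle,\qquad\psi=\psi_\pi,$$
where $r$ ranges over probability vectors. This function is continuous, convex and homogeneous. It satisfies
$$\psi(v)\le D(v\|\mu\pi),\qquad\psi_u(v)\le\max_yv_y\log(1/u_y).\tag{1}$$
The second inequality holds because at most one summand is positive.

Let $H$ be entropy, let $\pi^{(s)}=P+e^{-\nu(1-s)}(Q-P)$, and define
$$J(s)=c\left[H(\pi)-(1-e^{-\nu s})H(P)-e^{-\nu s}H(\pi^{(s)})\right]-(1-\theta)s.$$
Then $J(0)=0$ and
$$J'(s)=\mu e^{-\nu s}D(P\|\pi^{(s)})-(1-\theta).\tag{2}$$
The map $x\mapsto D(P\|P+x(Q-P))$ is convex and vanishes at zero, so its ratio to $x$ is nondecreasing. Hence $J'$ is nondecreasing on $[0,1]$, with $J'(0)=\gamma$.

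Finally, put $\xi=\min\{\theta,\mu P_0\}/4$. A pattern $a$ is

- *pure* if $v_0(a)=0$;
- *heavy* if $v_y(a)\log(1/\pi_y)\ge(1-\theta+\xi)L$ for some $y$;
- *eligible* if it is true or heavy.

A set is *admissible* if all its members are eligible or its size exceeds $M^{\theta-3\xi}$.

### A.2 Properties of the data

Let $Z_n$ be the number of true patterns covering observation $n$. Let $q_i=1-(1-q)^i$, and let $\pi'=\pi+o(1)$ be the exact label law. Write $\mathrm{Po}(v)=\prod_y\mathrm{Poisson}(v_y;\mu P_yL)$. By Stirling's formula, $\mathrm{Po}(vL+O(1))=M^{-D(v\|\mu P)+o(1)}$ for fixed $v$.

**Lemma 1.** *W.h.p. the following hold, with uniform error terms.*

*(a) For every pattern set $B$, $\sum_{n\text{ covered by }B}(1+Z_n)\le C|B|L$.*

*(b) If $1\le|B|<m$, then $\sum_{a\in B}|v(a)|-|V(B)|\le C|B|L/\log(m/|B|)$.*

*(c) For every $w\in L^{-1}\mathbb Z^2\cap[-L,L]^2$, every set $T$ of $i\ge1$ true patterns, and every set $F$ of $k\ge1$ false patterns,*
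$$\langle w,V(T)\rangle\le Nq_i(\langle P,e^w\rangle-1)+i\log(mL^5/i),$$
$$\langle w,V(F)\rangle\le Nq_k(\langle\pi',e^w\rangle-1)+k\log(ML^5/k).$$

*(d) If $v$ is an integer vector with $|v|\le L^2$ and $m\,\mathrm{Po}(v)\ge L$, then at least $m\,\mathrm{Po}(v)/2$ true patterns have $v(a)=v$.*

*(e) For every $T\subseteq A^*$, with $s=|T|/m$ and up to errors $o(N)$,*
$$V(T)=N(1-e^{-\nu s})P,\quad U(T)=Ne^{-\nu s}\pi^{(s)},\quad\sum_{a\in A^*\setminus T}v(a|T)=N\nu(1-s)e^{-\nu s}P.$$

*(f) If $|A|\le m$, all but $o(M)$ patterns satisfy $v(a|A)=qU(A)+o(L)$.*

*(g) For every set $\Sigma$ of $R\le M^{\theta-2\xi}$ negative observations, at most $CRL$ impure eligible patterns have all their negative observations in $\Sigma$.*

*(h) If $v=(1,d)$ satisfies the conditions of (d), then at least $m\,\mathrm{Po}(v)/4$ true patterns have $v(a)=v$ and share no observation with any pure eligible pattern.*

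**Proof.** (Of Lemma 1)

(a) One observation's contribution has exponential moment at most $1+|B|qe^2\mathbb Ee^{Z_n}\le e^{C|B|q}$. For a large enough constant in (a), the failure probability is at most $M^{-2|B|}$. Sum over $B$.

(b) Put $j=|B|$ and $\lambda=\frac12\log(m/j)$. An observation covered $l$ times contributes $(l-1)_+$. The moment generating function of this contribution at $\lambda$ is at most
$$1+\sum_{l\ge2}(jqe^\lambda)^l/l!\le1+Cj/m.$$
Conclude as in (a).

(c) Apply Markov's inequality to the multinomial moment generating functions. The total failure probability is $O(L^4)\sum_{i\ge1}(e/L^5)^i=o(1)$.

(d) Give every observation an independent auxiliary label of law $P$, and use it as the actual label when $A^*$ covers the observation. Condition on auxiliary labels with counts $NP+O(N^{2/3})$. The vectors $v(a)$ for $a\in A^*$ are then independent, and each equals $v$ with probability $(1+o(1))\mathrm{Po}(v)$. Chernoff's bound gives failure probability $e^{-\Omega(L)}$ for each of $O(L^4)$ vectors.

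(e) Each quantity is a sum of $N$ independent terms with bounded exponential moments, and has the stated mean up to $o(N)$. A deviation of $NL^{-1/4}$ has probability $e^{-\Omega(m\sqrt L)}$. There are only $2^m$ sets $T$.

(f) Condition on the labels and on the incidences of $A\cup A^*$. The remaining patterns are independent, with $v_y(a|A)\sim\mathrm{Bin}(U_y(A),q)$. Each deviates by more than $L^{3/4}$ with probability $O(L^{-1/2})$. More than $ML^{-1/4}$ do so with probability at most $\exp(-ML^{-1/4})$. There are $e^{O(mL)}$ sets $A$.

(g) Assume $R\ge1$. By (a), $Z_n\le CL$, so at most $CRL$ of the patterns in question are true. Fewer than $R$ are heavy through $y=0$, since any $R$ of these would overlap $\Omega(RL)$ times inside $\Sigma$, contrary to (b).

For the rest, condition on labels with counts $N_y=N\pi_y+o(N)$. Apply Markov's inequality to $\pi_1^{-v_1(a)}$. The probability that a false pattern meets $\Sigma$, avoids all other negatives, and is heavy through $y=1$ is at most
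$$Rq\,(1-q)^{N_0-R}(1-q+q/\pi_1)^{N_1}M^{\theta-1-\xi}=RM^{-1-\xi+o(1)}.$$
So $RL$ such patterns exist with probability at most $M^{-\xi RL/2}$. Sum over $R$ and the at most $N^R$ sets $\Sigma$.

(h) Fix a true $a$ with $v(a)=(1,d)$. Under the conditioning in (d), another given true pattern is pure and meets $a$ with probability at most $dqM^{-\mu P_0+o(1)}$. Now condition on all true incidences and on labels as in (g). The same calculation shows that a given false pattern is pure, heavy and meets $a$ with probability at most $dqM^{\theta-1-\xi+o(1)}$.

The expected number of patterns $a$ spoiled in either way is therefore at most $m\,\mathrm{Po}(v)M^{-\xi+o(1)}$. Apply Markov's inequality, sum over $d$, and use (d). ∎

The next lemma uses the standard likelihood-ratio argument for minimum description length estimators [16].

**Lemma 2.** *Fix $K$. W.h.p., uniformly over $T\subseteq A^*$,*
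$$\sum_{A:\ |A|\le Km,\ A\cap A^*=T}e^{\Phi(A)}\le\exp\{mL(J(|T|/m)+o(1))\}.$$
*Moreover, $\Phi(A^*)=mL(J(1)+o(1))$.*

**Proof.** (Of Lemma 2) Let $\mathcal L^*(T)$ be the true conditional probability of the labels given the incidences of $T$ and of all false patterns. Given these incidences, $\mathcal L(T\cup F)$ is also a probability mass function on the labels. Hence $\mathbb E[\mathcal L(T\cup F)/\mathcal L^*(T)]=1$. By Markov's inequality and a union bound, w.h.p. all $T$ and all $k\le Km$ satisfy
$$\sum_{|F|=k}\mathcal L(T\cup F)\le e^m\binom Mk\mathcal L^*(T)\le e^{O(m)}M^{(1-\theta)k}\mathcal L^*(T).$$
Relative to $\emptyset$, the prior of a set of size $j\le Km$ is $e^{O(m)}M^{-(1-\theta)j}$. By Lemma 1(e), with $s=|T|/m$,
$$\log\frac{\mathcal L^*(T)}{\mathcal L(\emptyset)}=mL\,(J(s)+(1-\theta)s+o(1)).$$
Combining these estimates gives the first claim. The second follows from Lemma 1(e) and Stirling's formula. ∎

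Call data *typical* if they satisfy Lemma 1, and Lemma 2 with $K=2$. We record the effect of one move on such data.

Let $j=|A|\le2m$, $V=V(A)$, $v=v(a|A)$ and $u=U(A)/|U(A)|$. Suppose both coordinates of $U(A)$ are $\Omega(N)$. Since $|v|\le CL$, taking ratios of beta functions gives
$$g(a|A)=\log\mathbb E[\varrho^{v_1}(1-\varrho)^{v_0}]-\langle\log u,v\rangle-\log\frac M{j+1}+O(1),$$
where $\varrho\sim\mathrm{Beta}(V_1+\alpha_+,V_0+\beta_+)$. Maximizing over $\varrho$ gives
$$g(a|A)\le\psi_u(v)-\log\frac M{j+1}+O(1).\tag{3}$$
Jensen's inequality and the digamma formula for $\mathbb E\log\varrho$ give
$$g(a|A)\ge\sum_yv_y\left[\log\frac{V_y+1}{(|V|+2)u_y}-\frac C{V_y+1}\right]-\log\frac M{j+1}-O(1).\tag{4}$$
If also $V_0,V_1=\Omega(N)$ and $j=\Theta(m)$, then with $r=V/|V|$,
$$g(a|A)=\langle\log(r/u),v\rangle-(1-\theta)L+O(1).\tag{5}$$
Finally, if $1\le j=o(m)$, then $|V|=O(jL)=o(N)$. The argument for (3), applied to all of $A$ at once, gives
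$$\Phi(A)\le\psi(V)-j\log(M/j)+o(jL).\tag{6}$$

### A.3 Small pattern sets

In A.3 and A.4 we assume the hypotheses of Theorem 1. Let $\mathcal K_h=\{v\ge0:D(v\|\mu P)\le h\}$, a compact convex set.

**Lemma 3.** *Let $0\le h\le\theta$.*

*(i) Suppose $v\in\mathcal K_h$ has positive coordinates and $v_1>\pi_1|v|$. Put $w=\log(v/(|v|\pi))$. If $v$ maximizes $\langle w,\cdot\rangle$ on $\mathcal K_h$, then $\psi(v)\ge h+\mu D(P\|\pi)$.*

*(ii) Suppose $h\ge\mu P_0$, and let $d(h)\ge\mu P_1$ solve $D((0,d)\|\mu P)=h$. Then $d(h)\log(1/\pi_1)\ge h+\mu D(P\|\pi)$.*

**Proof.** (Of Lemma 3)

(i) If $h=0$, then $v=\mu P$ and equality holds. Otherwise $w\ne0$ forces $D(v\|\mu P)=h$, and Lagrange's condition gives $v=\mu Pe^{zw}$ for some $z>0$. With $k=|v|/\mu$, this reads
$$\log(P/\pi)=(1-z)w+\log k.$$
Both $\log(P/\pi)$ and $w$ are strictly larger at $y=1$ than at $y=0$, so $z<1$. Since $h=z\langle w,v\rangle-\mu k+\mu$,
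$$\psi(v)-h-\mu D(P\|\pi)=(1-z)\langle w,v-\mu P\rangle+\mu(k-1-\log k)\ge0.$$

(ii) Since $\chi(z)\ge\sum_y\min\{P_y,Q_y\}$, the condition $c>c_{\rm twin}$ implies $\theta<\mu(P_1-\pi_1)$. Write $d(h)=\mu P_1k$, $\ell=k\log k-k+1$ and $b=\log(1/\pi_1)$. Then
$$h/\mu=P_0+P_1\ell<P_1-\pi_1=\pi_0-P_0.$$
It follows that $\pi_0>2P_0$ and $\ell<\pi_0$.

The function $\log^2(1/x)/(1-x)$ decreases on $(0,1)$ and exceeds $1/2$ at $x=0.65$. Thus $\ell<\pi_0\le2b^2$. Also $\ell\le(k-1)^2/2$, so $\ell\le(k-1)b$. This gives $d(h)b-h\ge\mu(P_1b-P_0)$. Finally,
$$P_1b-P_0-D(P\|\pi)=-P_1\log P_1-P_0+P_0\log\frac{\pi_0}{P_0}\ge P_0(\log2-P_0)\ge0,$$
where we used $-\log P_1\ge P_0$ and $P_0<1/2$. ∎

**Lemma 4.** *For each $\eta\in(0,\gamma)$ there are $\kappa,\sigma_0>0$ such that the following holds for typical data and large $M$. If $A$ is admissible, $|A|\le\sigma_0m$ and $\Phi(A)\ge(\eta-\kappa)|A|L$, then $\max_{a\notin A}g(a|A)\ge(\eta+\kappa)L$.*

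**Proof.** (Of Lemma 4) Suppose not. Then along a sequence $M\to\infty$ there are typical data and admissible sets $A$, of size $j=o(m)$, with
$$\Phi(A)\ge(\eta-o(1))jL,\qquad\max_{a\notin A}g(a|A)\le(\eta+o(1))L.\tag{7}$$
We pass to subsequences freely. By Lemma 1(a,e), $u\to\pi$.

**Step 1: The empty set.** Suppose $j=0$. Let $v$ maximize $\psi$ on $\mathcal K_\theta\cap\{v_1\ge\pi_1|v|\}$. If $\theta\ge\mu P_0$, Lemma 3(ii) gives $\psi(v)\ge1+\gamma$.

If $\theta<\mu P_0$, then $v_0>0$. Also $v_1>\pi_1|v|$, because $\psi(v)\ge\psi(\mu P)>0$. So $v$ is a local maximum of $\psi$ on the convex set $\mathcal K_\theta$, and it maximizes $\langle\nabla\psi(v),\cdot\rangle$ there. Lemma 3(i) again gives $\psi(v)\ge1+\gamma$.

By Lemma 1(d), the vectors $v(a)/L$ of true patterns come arbitrarily close to $v$. Stirling's formula gives $g(a|\emptyset)=\psi(v(a))-L+o(L)$. This contradicts (7).

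**Step 2: Limits for nonempty sets.** Let $\log j/L\to x\in[0,\theta]$ and $|F|/j\to\varphi$, and put $h=\theta-x$. Let $V(T)/(|T|L)\to v^T$ if $\varphi<1$, and $V(F)/(|F|L)\to v^F$ if $\varphi>0$. Taking limits in Lemma 1(c) and optimizing over $w$ gives
$$v^T\in\mathcal K_h,\qquad\psi(v^F)\le D(v^F\|\mu\pi)\le1-x.\tag{8}$$
By Lemma 1(a,b), $V(A)/(jL)\to\bar v=(1-\varphi)v^T+\varphi v^F$. By (6) and (7),
$$\psi(\bar v)\ge1-x+\eta.\tag{9}$$
Convexity now forces $\varphi<1$ and $\psi(v^T)\ge1-x+\eta>h$. By (1),
$$\langle\log(P/\pi),v^T\rangle=D(v^T\|\mu\pi)-D(v^T\|\mu P)>0.$$
Since $\langle\log(P/\pi),\pi\rangle<0$, we obtain $v_1^T>\pi_1|v^T|$. In particular $\bar v_1>0$.

We will use the following consequence of Lemma 1(b), applied to $A$ together with $j$ further patterns:

$(\ast)$ Among any $2j$ patterns there is an $a\notin A$ with $v(a|A)=v(a)-o(L)$.

**Step 3: The case $\bar v_0>0$.** Put $w=\log(\bar v/(|\bar v|\pi))$. If $D(v\|\mu P)<h$, Lemma 1(d) supplies at least $2j$ true patterns with counts $vL+o(L)$. The same holds when $h=0$ and $v=\mu P$: summing (d) over vectors within $L^{2/3}$ of $\mu PL$ yields at least $m/3$ patterns.

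By $(\ast)$, (4), (7) and continuity,
$$\langle w,v\rangle\le1-x+\eta\qquad\text{for all }v\in\mathcal K_h.$$
Together with (8) and (9), this gives
$$1-x+\eta\le\psi(\bar v)=\langle w,\bar v\rangle\le(1-\varphi)(1-x+\eta)+\varphi(1-x).$$
Hence $\varphi=0$, and $\bar v=v^T$ maximizes $\langle w,\cdot\rangle$ on $\mathcal K_h$, with value $1-x+\eta$. By Lemma 3(i), this value is at least $1-x+\gamma$. This is a contradiction.

**Step 4: The case $\bar v_0=0$.** Now $v^T_0=0$, so $h\ge\mu P_0$. Thus $x\le\theta-4\xi$, and every member of $A$ is eligible.

Put $R=V_0(A)$ and $\omega=\log\frac{|V(A)|+2}{R+1}$, and let $\log(R+1)/L\to\zeta\le x$. Then $\omega\to\infty$ and $\omega/L\to x-\zeta$. For $v=v(a|A)$, inequality (4) becomes
$$g(a|A)\ge v_1\log(1/\pi_1)-v_0(\omega+C)-(1-x+o(1))L.\tag{10}$$

*First suppose $\zeta<\theta-\mu P_0$.* Fix $d\in[\mu P_1,d(\theta-\zeta))$. Lemma 1(h) supplies $(R+1)M^{\Omega(1)}$ true patterns with counts $(1,\lfloor dL\rfloor)$ that meet no pure member of $A$. By Lemma 1(g), $A$ has $O(RL)$ impure members. By Lemma 1(a), these meet only $O(RL^2)$ true patterns.

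So one of the supplied patterns meets no member of $A$. By (10), its gain is at least $(d\log(1/\pi_1)-1+\zeta-o(1))L$. As $d\uparrow d(\theta-\zeta)$, Lemma 3(ii) shows that the limiting coefficient is at least $\gamma$. This contradicts (7).

*Otherwise $\zeta=x=\theta-\mu P_0$*, and $\omega=o(L)$. Let $i=|T|=\Theta(j)$. We have $Nq_i=i(\mu L+o(1))$ and $V_0(T)\le R=O(iLe^{-\omega})$. Apply Lemma 1(c) at the grid point nearest $(-\omega,0)$ to get
$$\log j\le\log m-\mu P_0L+O(L\omega e^{-\omega}+\log L).\tag{11}$$

Take $l=\lceil L/\omega^2+\sqrt{L/\omega}\,\rceil$. Then $l\to\infty$ and $l\omega=o(L)$. The quantity $l\log(\mu P_0L/l)$ dominates $L\omega e^{-\omega}$, since $l\ge L/\omega^2$. It also dominates $\log L$, as one sees by treating $l\le\sqrt L$ and $l>\sqrt L$ separately. Hence (11) gives
$$m\,\mathrm{Po}(l,\lfloor\mu P_1L\rfloor)\ge me^{-\mu P_0L}(\mu P_0L/l)^l/L\ge jL.$$
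By Lemma 1(d), $(\ast)$ and (10), some addition gains at least
$$\left(\mu P_1\log(1/\pi_1)-\mu P_0-(1-\theta)-o(1)\right)L.$$
By Lemma 3(ii) at $h=\mu P_0$, this is at least $(\gamma-o(1))L$. This again contradicts (7). ∎

### A.4 Large pattern sets

**Lemma 5.** *Fix $\delta\in(0,1)$. There is $K>0$ such that every sufficiently small $\varepsilon>0$ has the following property for some $\kappa_0>0$. Define*
$$\Lambda(\sigma)=J(\sigma)-\varepsilon\sigma e^{K\sigma},\qquad\Delta(A)=\Phi(A)-mL\,\Lambda(|A|/m).$$
*For typical data and large $M$, if $\sigma=|A|/m\le1$ and $\Delta(A)\ge0$, then*
$$|F|/m\le\varepsilon\sigma e^{K\sigma}/\gamma+o(1).\tag{12}$$
*If also $A$ is admissible and $\sigma\le1-\delta$, the best addition raises $\Delta$ by at least $\kappa_0L$.*

**Proof.** (Of Lemma 5) By Lemma 2 and $J'\ge\gamma$,
$$\Lambda(\sigma)\le J(|T|/m)+o(1)\le J(\sigma)-\gamma|F|/m+o(1).$$
This is (12). It remains to find a gain that exceeds $L\Lambda'(\sigma)$ by a constant multiple of $L$.

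Apply Lemma 4 with $\eta=\Lambda'(0)=\gamma-\varepsilon$. Shrink $\sigma_0$ until $|\Lambda'-\eta|\le\kappa/2$ on $[0,\sigma_0]$. This settles the range $\sigma\le\sigma_0$.

For $\sigma\ge\sigma_0$, write $\epsilon_\sigma=\varepsilon e^{K\sigma}$. Lemma 1(e) describes $T$, while Lemma 1(a) and (12) bound the effect of $F$. Up to $o(1)$ terms,
$$r=P+O(\epsilon_\sigma),\qquad u=\pi^{(\sigma)}+O(\sigma\epsilon_\sigma),$$
and the average of $v(a|A)/L$ over $a\in A^*\setminus T$ is $\mu e^{-\nu\sigma}P+O(\sigma\epsilon_\sigma)$.

The error in $r$ enters only at second order, because $\langle\log r,P\rangle=-H(P)-D(P\|r)$. By (2) and (5), the average gain is at least
$$L\left(J'(\sigma)-C_1\sigma\epsilon_\sigma-C_1\epsilon_\sigma^2-o(1)\right).$$
Provided $\varepsilon e^K$ is small, $C_1$ depends on $\delta$ but not on $K$, $\varepsilon$ or $\sigma_0$. On the other hand, $\Lambda'(\sigma)=J'(\sigma)-K\sigma\epsilon_\sigma-\epsilon_\sigma$. Take $K=C_1$, and then require $C_1\varepsilon e^K\le1/2$. The average gain exceeds $L\Lambda'(\sigma)$ by at least $(\varepsilon/2-o(1))L$. ∎

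**Lemma 6.** *There are $\delta_1,\kappa_1>0$ such that w.h.p. every $A$ with $0<|A\triangle A^*|\le\delta_1m$ has a move toward $A^*$ that raises $\Phi$ by at least $\kappa_1L$. Every such $A$ has $\mathrm{FP},\mathrm{FN}=\Omega(N)$ and*
$$\Phi(A^*)-\Phi(A)\ge\kappa_1L\,|A\triangle A^*|.\tag{13}$$

**Proof.** (Of Lemma 6) Since $c>c_{\rm twin}$, we can choose $z\in(0,1)$ and $\kappa_1>0$ with
$$\mu e^{-\nu}(1-\chi(z))=\theta+z(1-\theta)+4\kappa_1.$$
Put $w=\log(P/Q)$, $b=|A^*\setminus A|$, $k=|F|$ and $n=b+k$. By Lemma 1(a,e), for small $\delta_1$ all four confusion counts are $\Omega(N)$, and $\log(r/u)=w+O(\delta_1)+o(1)$. We may therefore replace $\log(r/u)$ by $w$ in (5), with total error at most $\kappa_1L$.

Define
$$W=-z\sum_{a\in A^*\setminus A}\langle w,v(a|A)\rangle+(1-z)\sum_{a\in F}\langle w,v(a|A\setminus\{a\})\rangle.$$
If no move toward $A^*$ gains $\kappa_1L$, then
$$W\ge L\left[(1-\theta)((1-z)k-zb)-2\kappa_1n\right].\tag{14}$$

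For fixed $A$, the variable $W$ is a sum over independent observations. Consider an observation covered by exactly one pattern of $A\triangle A^*$ and by none of $A\cap A^*$. This event has probability $nq(1-q)^{m+k-1}$. The conditional exponential moment of its contribution is $\langle P,e^{-zw}\rangle$ or $\langle Q,e^{(1-z)w}\rangle$, and both equal $\chi(z)$.

Observations covered by two or more patterns of $A\triangle A^*$ add at most $\sum_{l\ge2}(Cnq)^l/l!=O(\delta_1nq)$ to the moment. All other observations contribute zero to $W$. So for small $\delta_1$,
$$\mathbb Ee^W\le\exp\{-nL(\theta+z(1-\theta)+3\kappa_1)\}.$$
Thus (14) has probability at most $M^{-\theta b-k-\kappa_1n}$. There are at most $M^{\theta b+k}$ sets with given $b$ and $k$, so the total probability is $o(1)$. Following improving moves all the way to $A^*$ gives (13). ∎

### A.5 Proofs of the theorems

**Proof.** (Of Theorem 1) Fix typical data that also satisfy Lemma 6. Choose $\delta\le\delta_1/4$ with $(J'(1)+2)\delta\le\kappa_1\delta_1/2$. In Lemma 5, take $\varepsilon$ so small that $\Lambda'\ge\gamma/2$ and $\varepsilon e^K\le\delta\min\{1,\gamma\}/4$. Let $A^t$ be the state after $t$ iterations.

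**Step 1: Large losses are never accepted.** The probability of ever accepting a loss greater than $\lambda$ is at most
$$\sum_{t\ge1}(1+t)^{-\lambda/\tau_0},\tag{15}$$
which tends to zero as $\lambda\to\infty$. We may therefore analyze the search modified to reject every loss greater than $\sqrt L$.

**Step 2: The set grows.** Let $t_*$ be the first time that $\Delta(A^t)<0$, or $A^t$ is inadmissible, or $|A^t|\ge(1-\delta)m$. Before $t_*$, (12) and Lemma 1(a,e) give $\mathrm{FN},\mathrm{TN}=\Omega(N)$, after decreasing $\varepsilon$ if necessary. Conditionally on the past, each iteration then behaves as follows.

- With probability at least a constant $p_0>0$, the best addition is proposed. It is accepted and raises $\Delta$ by at least $\kappa_0L$.
- A random addition is accepted with probability $o(1)$, by Lemma 1(f) and (3). It lowers $\Delta$ by at most $CL$.
- An accepted deletion raises $\Delta$, because $L\Lambda'>\sqrt L$.

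Hence, up to time $t_*$, the process $\Delta(A^t)/L$ dominates a random walk started at zero. Its steps are $\kappa_0$ with probability $p_0$, $-C$ with probability $o(1)$, and zero otherwise.

Let $t_0\to\infty$ slowly. W.h.p. this walk has no negative step before $t_0$. By Hoeffding's inequality, w.h.p. it exceeds $p_0\kappa_0t/2$ for every $t\ge t_0$. On these events $\Delta$ stays nonnegative through time $t_*$. Also $t_*=O(m)$, since $\Delta\le\Phi\le CmL$ by Lemma 2.

Admissibility does not fail either. Up to time $M^{\theta-2\xi}$ we have $|A^t|\le t$, so (1) and (3) show that every accepted pattern is heavy. At later times up to $t_*$, we have $\Phi(A^t)\ge p_0\kappa_0tL/2$. By (6) and Lemma 1(a), this forces $|A^t|>M^{\theta-3\xi}$.

Therefore $|A^{t_*}|=\lceil(1-\delta)m\rceil$ and $\Delta(A^{t_*})\ge0$.

**Step 3: The remaining errors are corrected.** Put $G_t=(\Phi(A^*)-\Phi(A^{t_*+t}))/L$. By (12) and Lemma 2,
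$$|A^{t_*}\triangle A^*|\le2\delta m,\qquad G_0\le(J'(1)+1)\delta m.$$
While $0<|A\triangle A^*|\le\delta_1m$, both kinds of move are selected with probability bounded away from zero. By Lemma 6, $G_t$ then falls by at least $\kappa_1$ with probability at least a constant $p_1>0$. It never rises by more than $L^{-1/2}$.

Another random walk comparison shows that w.h.p., throughout this phase,
$$G_t\le G_0+\delta m-p_1\kappa_1t/2\le\kappa_1(\delta_1m-p_1t)/2.$$
The distance to $A^*$ changes by at most one per iteration. By (13) and induction, it never exceeds $\delta_1m/2$, and it reaches zero within $O(m)$ iterations. Every move away from $A^*$ loses at least $\kappa_1L$ and is rejected.

**Step 4: The output is $A^*$.** By Lemma 2, sets visited before $t_*$ have score at most $mL(J(1-\delta)+o(1))<\Phi(A^*)$. Sets visited later satisfy (13). ∎

**Proof.** (Of Theorem 2) Put $\mu'=\mu e^{-\nu}$. For $z\in[0,1]$, the function
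$$(1-z)\left(D(v\|\mu'P)-\theta\right)+z\left(D(v\|\mu'Q)-1\right)$$
is minimized at $v=\mu'P^{1-z}Q^z$. Its minimum is $\mu'(1-\chi(z))-\theta-z(1-\theta)$, which is negative for every $z\in[0,1]$. The function is convex in $v$ and affine in $z$. The minimax theorem on $[0,\mu']^2\times[0,1]$ therefore gives a single $v$ with
$$D(v\|\mu'P)<\theta,\qquad D(v\|\mu'Q)<1.$$

The expected number of true patterns $a$ with $v(a|A^*\setminus\{a\})=\lfloor vL\rfloor$ is $M^{\theta-D(v\|\mu'P)+o(1)}$, which tends to infinity. For different $a$, these counts are different cells of one multinomial vector. The multinomial formula shows that the joint probability for two patterns is $1+O(L/m)$ times the product of the marginals. By Chebyshev's inequality, such an $a$ exists w.h.p.

Condition on the true incidences and the labels, assuming Lemma 1(e), and fix this $a$. Consider the event that a false pattern $a'$ has $v(a'|A^*)=\lfloor vL\rfloor$ and avoids the $O(L)$ observations whose only true pattern is $a$. These events are independent, and each has probability $M^{-D(v\|\mu'Q)+o(1)}$. So w.h.p. $M^{\Omega(1)}$ of them occur. Replacing $a$ by any such $a'$ preserves the confusion matrix.

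Under the true model, all these sets have the same posterior probability as $A^*$. That probability is therefore $M^{-\Omega(1)}$ w.h.p. Conditioning on the data shows that any estimator succeeds with probability $o(1)$. ∎

**Proof.** (Of Theorem 3) Here $J'(0)<0$, so $J(s_0)<0$ for some $s_0\in(0,1)$. For an integer $K\ge2$, every path from $\emptyset$ to $A^*$ meets $\mathcal W=\mathcal W_1\cup\mathcal W_2$, where
$$\mathcal W_1=\{A:|A|\le Km,\ |A\cap A^*|=\lfloor s_0m\rfloor\},\qquad\mathcal W_2=\{A:|A|=Km\}.$$
Summing Lemma 2 over at most $2^m$ sets $T$ gives
$$\sum_{\mathcal W_1}e^{\Phi/\tau}\le\Big(\sum_{\mathcal W_1}e^\Phi\Big)^{1/\tau}\le e^{mL(J(s_0)/\tau+o(1))}.$$
Since $\mathcal L(A)\le1$ and $\mathcal L(\emptyset)\ge e^{-N}$, the prior estimate in the proof of Lemma 2 gives
$$\sum_{\mathcal W_2}e^{\Phi/\tau}\le\exp\left\{mL\left(c/\tau-K(1-\theta)(1/\tau-1)+o(1)\right)\right\}.$$
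For large $K$ there is therefore $\kappa>0$ with $\sum_{\mathcal W}e^{\Phi/\tau}\le e^{-\kappa mL/\tau}$. This proves the first claim.

For the second claim, let $t_{\max}=o(mL)$ be the budget. Choose $\lambda\to\infty$ with $\lambda t_{\max}=o(mL)$. By (15), w.h.p. the search loses only $o(mL)$ in total, so it never enters $\mathcal W$.

For the third claim, let $\Pi$ be the stationary law. For a chain started at $\emptyset$, stationarity gives
$$\Pr(A^t\in\mathcal W)\le\Pi(\mathcal W)/\Pi(\emptyset)\le e^{-\kappa mL}$$
at every time $t$. Sum over $t\le e^{\kappa mL/2}$. ∎
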